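# Smooth Boundaries in Lattice Sensor Networks: Exact Rates and an $n^{-3/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Nowak and Mitra estimate a boundary from $n$ noisy sensors on a square lattice with mean-squared error close to $n^{-1/2}$, and suggest that smoother boundaries may allow rates approaching $1/n$. This paper determines, up to constants, how much smoothness can give. We consider point measurements of a two-level field in Gaussian noise, error measured at the sensor sites, and boundaries that are graphs with $\alpha\ge6$ bounded derivatives. The minimax rate is $n^{-3/4}$ if the curvature is bounded away from zero, and $n^{-3/4}\sqrt{\log n}$ if the boundary is only convex. Neither rate improves with $\alpha$. We also find the rate for every bound on the number of inflections. It passes through three regimes, including a plateau, and ends at $n^{-1/2}$.

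## 1 Introduction

A basic task for a sensor network is to find the curve separating two homogeneous regions of a field. Nowak and Mitra [8] study this task for $n$ sensors on a $\sqrt n\times\sqrt n$ lattice. For Lipschitz boundaries their pruned quadtree has mean-squared error (MSE) $O(\sqrt{\log n/n})$, which is nearly optimal. At the end of their Section 3 they suggest that methods exploiting more smoothness may approach the parametric rate $1/n$.

For sensors that measure the field at a point, the lattice prevents this. A parabola can pass through about $n^{1/4}$ sensors. An arbitrarily small smooth perturbation puts each of these sensors on either side of the curve, and only that sensor's own noisy reading indicates which. The MSE is therefore at least of order $n^{-3/4}$, however many derivatives are bounded.

The main question is whether other smooth curves are worse than a parabola, and by how much. We answer it for graphs with $\alpha\ge6$ bounded derivatives. Suppose the boundary consists of at most $k$ convex or concave arcs, and put $N=\sqrt n$ and $M=N^{1/(2\alpha-1)}$. The minimax MSE has the following orders.

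| Boundary | Minimax MSE |
|---|---|
| curvature bounded away from zero | $n^{-3/4}$ |
| convex, or $k$ fixed | $n^{-3/4}\sqrt{\log n}$ |
| $k\le M$ | $n^{-3/4}\sqrt{k\log(eM/k)}$ |
| $M\le k\le\sqrt{NM}/\log N$ | $n^{-3/4+1/(8\alpha-4)}$ |
| $\sqrt{NM}/\log N\le k\le N$ | $k\log(eN/k)/n$ |

For small $k$ the hardest boundaries are chains of parabolic arcs with horizontal axes. The smoothness constraint leaves room for only about $M$ such arcs, which produces the plateau. For large $k$ the hardest boundaries oscillate about a single row of sensors.

### 1.1 Related Work

Korostelev and Tsybakov [7] show that $\alpha$-smooth boundaries can be estimated with area error $n^{-\alpha/(\alpha+1)}$ from randomly placed samples, and that a regular grid limits this error to $n^{-1/2}$. Donoho's wedgelets [3] exploit smoothness on a grid, but use pixel averages rather than point values. For point values and convex boundaries, the best bound we know how to extract from earlier work is $O(n^{-2/3})$. It follows from the fact that an $N\times N$ square contains $\exp(O(N^{2/3}))$ convex lattice polygons [1].

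Our upper bounds belong to the study of lattice points on curves. Swinnerton-Dyer [11] proved that the $N$-fold dilate of a strictly convex $C^3$ arc has $O(N^{3/5+\varepsilon})$ lattice points. Bombieri and Pila [2] obtained $O(N^{1/2+\varepsilon})$ for $C^\infty$ arcs, and Pila [9] did so for $C^{104}$ arcs under a determinant condition. Huxley [5] treats points near a curve under differential inequalities.

The appendix of [2] gives a smooth convex curve with at least of order $\sqrt{N\log N}$ lattice points. A recent preprint [12] on strictly convex $C^4$ graphs gives a fixed curve that comes within a factor $\log\log N$ of this for infinitely many $N$. We have seen only an excerpt of [12], and claim no priority for the special case of our counting bound in which the points lie exactly on a strictly convex graph.

We use the determinant method of [2], including its device of omitting a monomial, in an approximate form like Heath-Brown's [4]. The construction in Section 4.2 is a variant of the examples in [2, 12]. Our contributions are the minimax rates and the counting theorem behind them. That theorem loses no logarithm, covers points near the curve, and allows inflections and straight segments.

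## 2 Problem Formulation and Approach

Fix an integer $\alpha\ge6$, constants $0<b<B$, and a noise level $\sigma>0$. Let $\mathcal B$ be the set of $g\in C^\alpha[0,1]$ with $\|g^{(i)}\|_\infty\le B$ for $0\le i\le\alpha$. We study two kinds of subclass.

- $\mathcal G_k$ consists of those $g\in\mathcal B$ for which $[0,1]$ splits into at most $k$ intervals, on each of which $g$ is convex or concave. We call these *convexity intervals*.
- $\mathcal G_+$ consists of those $g\in\mathcal B$ with $g''\ge b$.

We rescale so that the $n=N^2$ sensors occupy $\{1,\dots,N\}^2$. The boundary becomes the graph of $G(x)=Ng(x/N)$, with $|G^{(i)}|\le BN^{1-i}$. Its *pattern* $A(g)$ is the set of sensors $(x,y)$ with $y\le G(x)$.

The field $\theta^*$ equals $\mu_1$ on $A(g)$ and $\mu_0$ elsewhere, with unknown $\mu_0,\mu_1\in[-1,1]$. Each sensor observes its value of $\theta^*$ plus independent $\mathcal N(0,\sigma^2)$ noise. We use the loss in equations (5) and (6) of [8]:
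$$\mathcal R(\mathcal G)=\inf_{\hat\theta}\ \sup_{g\in\mathcal G,\ \mu_0,\mu_1}\ \frac1n E\|\hat\theta-\theta^*\|^2 .$$
The infimum is over all estimators, with no limit on communication.

Throughout, $N$ is sufficiently large. This threshold and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\alpha,b,B,\sigma$. For $1\le k\le N$ set
$$M=N^{1/(2\alpha-1)},\qquad \kappa=\min(k,M),\qquad \Lambda=\log(eM/\kappa),$$
$$H=\sqrt{N\kappa\Lambda}+k\log(eN/k).$$

**Theorem 1.** *For every integer $\alpha\ge6$, uniformly in $1\le k\le N$,*
$$\mathcal R(\mathcal G_k)\asymp H/n,\qquad\qquad \mathcal R(\mathcal G_+)\asymp n^{-3/4}.$$

For the upper bounds we count patterns. A close approximation of $g$ determines the pattern except at sensors very near the curve. Apart from a controlled number of exceptions, those sensors lie on a few lines. Along a line, the convexity intervals limit how often the pattern can change.

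## 3 Upper Bounds on Achievable Accuracy

Put
$$\ell=\sqrt{N/\kappa},\qquad \delta=N^{1-\alpha}\ell^\alpha\le N^{-2},$$
and define
$$S(g)=\{(x,y)\in\mathbb Z^2:\ 1\le x\le N,\ |y-G(x)|\le\delta\}.$$
This set has at most one point in each column. The following theorem is proved in the Appendix.

**Theorem 2.** *Let $\alpha\ge6$ and $g\in\mathcal G_k$. There is a partition of $[0,N]$ into $K=O(N^{20/41})$ intervals such that, after $O(\sqrt{N\kappa\Lambda})$ points are removed from $S(g)$, the points above each interval lie on at most three lines. If $g\in\mathcal G_+$ and $k=1$, then $|S(g)|=O(\sqrt N)$.*

### 3.1 Number of Patterns

Let $P(\mathcal G)$ be the number of patterns of a class $\mathcal G$. We show that
$$\log P(\mathcal G_k)\lesssim H,\qquad \log P(\mathcal G_+)\lesssim\sqrt N. \tag{1}$$

By the Kolmogorov–Tikhomirov theorem [6], for $0<\rho\le1$ every subset of $\mathcal B$ contains a $\rho$-net of itself, in the supremum norm, of size $\exp(O(\rho^{-1/\alpha}))$. Take $\rho=\delta/N=(\ell/N)^\alpha$. The logarithm of the size of the net is then $O(\sqrt{N\kappa})$.

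Fix $g_0$ in the net of $\mathcal G_k$, and let $g\in\mathcal G_k$ be within $\rho$ of it. The two patterns agree outside $S(g_0)$. Apply Theorem 2 to $g_0$, and record one bit for each removed point.

List the other points of $S(g_0)$ once each: interval by interval, line by line, and from left to right. Record whether $y\le G(x)$ at each point. Along one line and within one convexity interval of $g$, this bit changes at most twice. The resulting string has length at most $N$ and has $O(K+k)$ runs. The logarithm of the number of such strings is
$$O\big((K+k)\log(eN/k)\big)=O\big(\sqrt N+k\log(eN/k)\big).$$
This proves the first bound in (1). For the second, use a net of $\mathcal G_+$ and record one bit for every point of $S(g_0)$.

### 3.2 Rate of MSE Decay

Let $\hat\theta$ minimize the sum of squared residuals over all patterns of $\mathcal G$ and all levels in $[-1,1]$. Let $\mathbf e$ be the noise vector. For a pattern $A$, let $\Pi_A$ project onto the span of $\mathbf 1$, $\mathbf 1_A$ and $\mathbf 1_{A(g)}$. Then
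$$\|\hat\theta-\theta^*\|^2\le2\langle \mathbf e,\hat\theta-\theta^*\rangle\le2\|\hat\theta-\theta^*\|\max_A\|\Pi_A\mathbf e\|.$$
Each projection has rank at most three, so $E\exp(\|\Pi_A\mathbf e\|^2/4\sigma^2)\le2^{3/2}<3$. Jensen's inequality gives
$$E\|\hat\theta-\theta^*\|^2\le16\sigma^2\log(3P(\mathcal G)).$$
With (1), this proves the upper bounds in Theorem 1.

## 4 Lower Bounds on Achievable Accuracy

All the lower bounds use one standard testing argument.

**Lemma 3.** *Let a set $A_0$ of sensors contain $\nu W$ disjoint sets of $w$ sensors each, arranged in $\nu$ groups of $W$ sets. Suppose that deleting from $A_0$ one set from each group always gives a pattern of $\mathcal G$. If $W\ge16$ and $w\le\frac{\sigma^2}2\log W$, then $n\mathcal R(\mathcal G)\ge\nu w/4$.*

*Proof.* Take $\mu_1=1$ and $\mu_0=0$, and choose the deleted sets independently and uniformly. Measurements outside a group are independent of that group's choice and measurements. Each of the $W$ laws for the group has Kullback–Leibler divergence $w/2\sigma^2$ from the law with no deletion. By Fano's inequality, any guess of the deleted set fails with probability at least
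$$1-\frac{w/2\sigma^2+\log2}{\log W}\ge\frac12 .$$
The possible mean vectors on the group are at squared distance $2w$ from each other. If a wrong one is nearest to $\hat\theta$, the squared error on the group is at least $w/2$. Summing over the groups proves the lemma. ∎

Suppose that the graph of $G$, with $g\in\mathcal G$, passes through $P$ sensors, and that $G''>0$ within distance $1/2$ of each of their abscissae. Suppose also that the derivative bounds defining $\mathcal G$ hold strictly. Subtracting small smooth bumps of width one then deletes any chosen subset of these sensors from the pattern, while keeping $g$ in $\mathcal G$. Lemma 3, with $w=1$ and $W$ a large constant, gives for large $P$
$$n\mathcal R(\mathcal G)\gtrsim P. \tag{2}$$

### 4.1 A Single Parabola

Let $T=\lceil\sqrt{4N/(b+B)}\rceil$ and $G(x)=x^2/T^2$. Then $g\in\mathcal G_+$ with strict inequalities. The graph contains the sensors $(tT,t^2)$ for integers $1\le t\le\min(N/T,\sqrt N)$. By (2), $\mathcal R(\mathcal G_+)\gtrsim\sqrt N/n=n^{-3/4}$.

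### 4.2 Chains of Parabolas

There is a function $\varphi\in C^\infty(\mathbb R)$ with
$$\varphi''>0,\qquad \varphi(z+6)=4\varphi(z),\qquad \varphi(z)=3-\sqrt{4-z}\quad\text{on }[0,3].$$
To see this, note that its value and slope must be $(2,\frac12)$ at $z=3$ and $(4,1)$ at $z=6$. Thus $\varphi''$ must have mass $\frac12$ and barycenter $5$ on $[3,6]$. Take a positive smooth function of very small mass that agrees near $3$ and $6$ with the second derivatives of the adjoining parabolas. Adding a suitable bump near $5$ gives the required mass and barycenter.

For a small constant $c_1>0$ put
$$j=\max(1,\lfloor c_1\kappa\rfloor),\qquad J=\lfloor\tfrac12\log(M/j)\rfloor,\qquad T=\lfloor\sqrt{N/(8jJ)}\rfloor .$$
Then $j\asymp\kappa$, $j\le c_1M$, $1\le J\asymp\Lambda$, and $8jJ\le N/T^2\le12jJ$.

If $j=1$, let $\Phi=\varphi$. Otherwise form a block of length $8J$ from four consecutive parts:

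1. a unit interval carrying the Hermite polynomial that joins the zero $\alpha$-jet to the $\alpha$-jet of $\varphi$ at $0$;
2. a translate of $\varphi|_{[0,6J]}$;
3. a unit interval carrying the Hermite polynomial that returns to the zero jet, which is $4^J$ times a fixed polynomial;
4. the zero function.

Let $\Phi$ consist of $j$ such blocks followed by zero. It is $C^\alpha$. The Hermite polynomials have degree at most $2\alpha+1$, so $\Phi$ has at most $(4\alpha+2)j$ convexity intervals. This is at most $k$ if $c_1$ is small.

In both cases set $G(x)=T\Phi(x/T^2)$. On $[0,N/T^2]$ the derivatives of $\Phi$ of orders $0,\dots,\alpha$ are $O(16^J)$. We have $M^{\alpha-1/2}=\sqrt N$ and $16^JJ^{\alpha-1/2}\le e^{J(\alpha-1/2)}$. Hence, for $0\le i\le\alpha$,
$$\|g^{(i)}\|_\infty\lesssim 16^JN^{-1/2}(N/T^2)^{\alpha-1/2}\lesssim(je^J/M)^{\alpha-1/2}\le c_1^{(2\alpha-1)/4}.$$
The implied constants here do not depend on $c_1$. For small $c_1$ all these norms are below $\min(B,1)$, so $g\in\mathcal G_k$.

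The graph contains $jJ$ parabolic arcs. Each contains the sensors
$$\big(T^2(z_0+4)-t^2,\ \ 4^i(3T-t)\big),\qquad t\in\mathbb Z,\ \ T<t<2T,$$
for some integers $z_0,i\ge0$ depending on the arc. By (2),
$$n\mathcal R(\mathcal G_k)\gtrsim jJ(T-1)\asymp\sqrt{N\kappa\Lambda}.$$
For $k=1$ all the boundaries used here are convex.

### 4.3 A Single Row

For a small constant $c_2\le\frac12$ put
$$\nu=\lceil c_2k\rceil,\qquad W=\lfloor\sqrt{N/\nu}\rfloor,\qquad w=\lfloor\min(1,\sigma^2/2)\log W\rfloor .$$
Then $W\ge16$, $1\le w\asymp\log(eN/k)$ and $\nu Ww\le N$. Let $A_0$ be the row $y=1$, and choose in it $\nu W$ disjoint runs of $w$ consecutive sensors. To delete the runs $[a_i,a_i']$ for $1\le i\le\nu$, take
$$G(x)=1+\epsilon\prod_{i=1}^\nu(x-a_i+\tfrac12)(x-a_i'-\tfrac12)$$
with $\epsilon>0$ sufficiently small. This polynomial has at most $2\nu-1\le k$ convexity intervals, so $g\in\mathcal G_k$. Lemma 3 gives $n\mathcal R(\mathcal G_k)\gtrsim k\log(eN/k)$. This completes the lower bounds in Theorem 1.

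## 5 Accuracy-Energy Trade-off

In [8], the out-of-network energy is proportional to the length of the transmitted description. Rounding the two levels to precision $1/N$ takes $O(\log n)$ bits and does not change the order of the MSE. By (1), the minimax rate on $\mathcal G_k$ is therefore attained with $O(H)$ bits.

On $\mathcal G_+$, derivatives beyond the sixth do not improve the rate, but they do shorten our description.

**Corollary 4.** *For $\alpha\ge6$, the rate $n^{-3/4}$ on $\mathcal G_+$ is attained with $O(n^{3/(2\alpha)})$ out-of-network bits.*

*Proof.* Choose $\hat g\in\mathcal G_+$ with the least squares pattern. Send the rounded levels and the index of a nearest element $g_0$ in an $N^{-3}$-net of $\mathcal G_+$. This takes $O(N^{3/\alpha})$ bits. The patterns of $\hat g$ and $g_0$ differ only at sensors with $|y-G_0(x)|\le N^{-2}$. Theorem 2, applied with smoothness $6$ and $k=1$, shows that there are $O(\sqrt N)$ such sensors. ∎

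We do not claim that these description lengths are optimal. The estimator is centralized, and we do not bound its in-network cost or running time.

## 6 Conclusions and Open Problems

For point sensors on a lattice and boundaries with at least six bounded derivatives, the minimax MSE is governed by curvature and inflections. Even with positive curvature and any amount of smoothness, it stops at $n^{-3/4}$. The exponent in [8] can thus be improved exactly halfway toward the parametric one.

Our results concern error at the sensor sites, not the area between the true and estimated boundaries. We leave open the exact rates for $\alpha<6$, and whether a hierarchical algorithm with the in-network cost of [8] can attain the rates of Theorem 1.

## 7 Appendix: Proof of Theorem 2

Write $S=S(g)$. For $1\le i\le\alpha$, take $i+1$ points of $S$ whose abscissae are at least $d\ge1$ apart. By the mean value theorem for divided differences, there is $\xi\in[x_0,x_i]$ with
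$$y[x_0,\dots,x_i]=G^{(i)}(\xi)/i!+O(\delta d^{-i}). \tag{3}$$
In particular, all second divided differences on $S$ are $O(N^{-1})$, and all third divided differences are $O(N^{-2})$.

### 7.1 Covering by Cubic Curves

Take $D$ distinct monomials in $x,y$ of degree at most three, whose degrees sum to $e$. Take $D$ points of $S$ above an interval of length $hN$. The determinant $\Delta$ of the monomials evaluated at the points is an integer.

At these points write $x/N=X_0+\xi$ and $y/N=Q(\xi)+\zeta$. Here $NX_0$ is the left endpoint of the interval, and $Q$ is the Taylor polynomial of $g$ of degree five at $X_0$. Then
$$|\xi|\le h,\qquad |\zeta|\le Bh^6+N^{-3}.$$
Each monomial in $x/N,y/N$ is a combination, with bounded coefficients, of boundedly many terms $\xi^i\zeta^j$ with $j\le3$. Expand $\Delta$ by multilinearity. Determinants with a repeated term vanish, so
$$|\Delta|\lesssim N^e\max\prod h^i(h^6+N^{-3})^j, \tag{4}$$
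where the maximum is over sets of $D$ distinct pairs $(i,j)$ with $j\le3$.

The smallest values of $i+6j$ are $0,1,2,3,4,5,6,6,7,7$. The first nine sum to $34$, and all ten sum to $41$.

Use all ten monomials, so that $e=20$, and take $h=cN^{-20/41}$. For large $N$ we have $N^{-3}\le h^6$, and (4) gives $|\Delta|\lesssim c^{41}$. For small $c$, every such determinant vanishes. Hence a nonzero integer polynomial of degree at most three vanishes at all points of $S$ above the interval.

Partition $[0,N]$ into $O(N^{20/41})$ intervals of length at most $hN$. If $k<M$, also cut at the ends of the convexity intervals. This leaves $K=O(N^{20/41})$ intervals, which we call *cells*.

Factor each cell's polynomial over $\mathbb Q$. Its linear factors are the lines of Theorem 2. If $g\in\mathcal G_+$, then (3) shows that second divided differences on $S$ are positive, so each line has at most two points of $S$. It remains to count the points on irreducible cubic and quadratic factors. Each cell has at most one such factor $F$.

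### 7.2 Cubics, Ellipses and Hyperbolas

Suppose $F$ is cubic. Omit one monomial of degree three that occurs in $F$, and use the other nine, so that $e=17$. Take $h=cN^{-1/2}$. Among nine distinct pairs with $j\le3$, one has $i\ge1$. Therefore (4) gives
$$|\Delta|\lesssim N^{17}\,c\,N^{-34/2}=c.$$
For small $c$, the points of $S$ above an interval of length $c\sqrt N$ lie on a curve defined by a nonzero integer combination of the nine monomials. This combination is not divisible by $F$. By Bézout's theorem, at most nine of these points lie on $F=0$. Cubic factors thus contribute $O(\sqrt N+K)$ points in total.

Now suppose $F$ is quadratic, with coprime integer coefficients. We may assume it vanishes at five points of $S$, since the other cases contribute $O(K)$ points. It is then nondegenerate, because a pair of distinct conjugate lines has at most one rational point. Five points determine the conic, so by Cramer's rule its coefficients are $N^{O(1)}$.

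Suppose its quadratic part has discriminant $D_0\ne0$. After a bounded integer shear, the coefficient of $x^2$ is nonzero. Completing squares maps our points injectively to integer solutions of
$$D_0U^2-V^2=D_1,\qquad D_1\ne0,$$
with all quantities of size $N^{O(1)}$. For nonzero integers $D_0,D_1$, this equation has $O_\varepsilon((|D_0D_1|P)^\varepsilon)$ solutions with $|U|,|V|\le P$ [10, Lemma 3.5]. Ellipses and hyperbolas therefore contribute $O(KN^{1/100})=O(\sqrt N)$ points.

Only parabolas remain. We need two lemmas.

### 7.3 Congruences and Flat Slopes

**Lemma 5.** *Let $f(u)=au^2+a'u+a''$ have integer coefficients, and let $m\ge1$ with $\gcd(a,a',a'',m)=1$. An interval of length $U$ contains at most $2U/\sqrt m+2^{\omega(m)}$ integers $u$ with $m\mid f(u)$. Here $\omega(m)$ counts the distinct prime factors of $m$.*

*Proof.* Let $p^e$ exactly divide $m$, and let $u_0$ be a root modulo $p^e$. Then $f(u_0+v)\equiv v(av+a_1)$, where $p$ does not divide both $a$ and $a_1$.

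If $p\mid a$, the roots form one class modulo $p^e$. Otherwise the congruence takes the form $v(v-v_1)\equiv0$. If $e$ is even and $p^{e/2}\mid v_1$, the roots lie in one class modulo $p^{e/2}$. In every other case one of the two factors has valuation greater than $e/2$, so the roots lie in two classes modulo $p^{\lfloor e/2\rfloor+1}$.

In each case the classes have total density at most $p^{-e/2}\max(1,2/\sqrt p)$. By the Chinese remainder theorem, the roots modulo $m$ lie in at most $2^{\omega(m)}$ progressions of total density at most $(4/\sqrt6)\,m^{-1/2}$. ∎

Fix a constant $A$. Call a reduced fraction $p/q$, with $q\ge1$, *flat* if some $\xi\in[0,1]$ satisfies
$$|g'(\xi)-p/q|\le A/q^2,\qquad |g''(\xi)|\le A/q .$$

**Lemma 6.** *For $g\in\mathcal B$, the sum of $1/q$ over all flat fractions is bounded in terms of $A$ and $B$.*

*Proof.* Let $Q$ be a power of two and consider $Q\le q<2Q$. Divide $[0,1]$ into $\lceil\sqrt Q\rceil$ equal intervals. On each, $g''$ is within $B/Q$ of an affine function. Let $I$ be the subinterval on which that function has absolute value at most $(A+B)/Q$. Then $I$ contains every witness $\xi$ in the interval, and $|g''|\le(A+2B)/Q$ on $I$.

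Fractions with a witness in $I$ lie within $A/Q^2$ of the interval $g'(I)$, and are at least $1/(4Q^2)$ apart. There are thus $O(1+Q^2\int_I|g''|)$ of them. Hence
$$\sum_{\text{flat},\ Q\le q<2Q}\frac1q\ \lesssim\ Q^{-1/2}+\int_0^1Q|g''|\,\mathbf 1\{Q|g''|\le A+2B\}.$$
Now sum over $Q$. At each point the integrands sum to at most $2(A+2B)$. ∎

### 7.4 Points on Parabolas

**Normal form.** The quadratic part of $F$ is $a(qy-px)^2$, with integers $a\ne0$, $q\ge0$ and $\gcd(p,q)=1$. Choose integers $p',q'$ with $qp'-pq'=1$, and substitute $x=qw+q'u$ and $y=pw+p'u$. Then $u=qy-px$. After a possible change of sign, the equation $F=0$ becomes
$$au^2+a'u+a''=mw,\qquad 1\le m\le N^{O(1)},\qquad \gcd(a,a',a'',m)=1.$$
By the divisor bound there is a number $E\asymp N^{1/100}$ such that $2^{\omega(m)}\le E$ in every cell.

If $q=0$, then $y$ is a quadratic in $x=\pm u$ with leading coefficient $\pm a/m$. By (3), $m\gtrsim N$. Lemma 5 bounds the total over these cells by $O(KE+\sqrt N)=O(\sqrt N)$.

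If $q\ge1$, put $r=p/q$. Completing the square gives $x=x_*+(qa/m)(u-u_*)^2$. The two branches of the parabola are
$$y=rx+u_*/q\pm\beta t,\qquad t=\sqrt{|x-x_*|},\qquad q\beta=\sqrt{m/(q|a|)}.$$
On one branch, a $t$-interval of length $\tau$ corresponds to a $u$-interval of length $q\beta\tau$. By Lemma 5 and the integrality of $u$, it contains at most
$$E+\tau\min(2/\sqrt q,\ q\beta) \tag{5}$$
lattice points.

**Pieces.** Discard the $O(1)$ points per cell with $|x-x_*|<1$. Divide the rest into *pieces* according to cell, branch, and dyadic range $Z\le|x-x_*|<2Z$, where $Z\ge1$. There are $O(K\log N)$ pieces. For a piece, let $R$ be its number of points and $L$ the length of its $x$-range. Then $\sum L\le2N$. Put
$$s=\beta/\sqrt Z,\qquad T=\max\big(\sqrt{qZ},\ 1/(qs)\big).$$
On this part of the branch,
$$|y'-r|\asymp s,\qquad |y^{(i)}|\asymp sZ^{1-i}\quad(2\le i\le\alpha). \tag{6}$$
By (5), any $x$-interval of length $L'$ contains at most
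$$E+L'/T \tag{7}$$
points of the piece.

Pieces with $R<2\alpha E$ contribute $O(KE\log N)=O(\sqrt N)$ points, since $\frac{20}{41}+\frac1{100}<\frac12$. Every other piece has $R\le2L/T$. Those with $T>\ell$ therefore contribute $O(N/\ell)=O(\sqrt{N\kappa})$. From now on we assume
$$R\ge2\alpha E,\qquad T\le\ell .$$
In particular,
$$qZ\le N/\kappa,\qquad q\le N,\qquad q\ell s\ge1. \tag{8}$$

**The axis has a flat slope.** Apply (3) and (6) to four points of the piece. This gives $sZ^{-2}\lesssim N^{-2}$, and so
$$s\lesssim(Z/N)^2\le q^{-2}. \tag{9}$$
Applying them to two and to three points gives $\xi_1,\xi_2$ in the $x$-range with
$$|G'(\xi_1)-r|\lesssim s+\delta\lesssim q^{-2},\qquad |G''(\xi_2)|\lesssim s/Z+\delta\lesssim Z/N^2 .$$
Since $|\xi_1-\xi_2|\le Z$ and $|G'''|\le BN^{-2}$, we also have $|G''(\xi_1)|\lesssim Z/N^2\le1/(qN)$. Thus $r$ is flat, for a suitable constant $A$, with witness $\xi_1/N$.

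If $g\in\mathcal G_+$, then $b/N\le G''(\xi_2)\lesssim Z/N^2$. Hence $T\ge\sqrt Z\gtrsim\sqrt N$, and the remaining pieces contribute $\sum2L/T=O(\sqrt N)$. This proves the last assertion of Theorem 2.

**The range of $s$.** We next show that, after discarding $O(\sqrt{N\kappa})$ more points, every piece satisfies
$$0\le\log(q\ell s)\lesssim\Lambda. \tag{10}$$
The left inequality is in (8). If $\kappa\le\sqrt M$, then $\Lambda\asymp\log N$, and the right inequality follows from (9).

Suppose $\kappa>\sqrt M$. Choose $\alpha+1$ points of the piece whose successive ranks differ by $\lfloor(R-1)/\alpha\rfloor$. By (7) they are at least $RT/(2\alpha)$ apart. Put $T_0=\sqrt{N/M}$, so that $T_0^{2\alpha-1}=N^{\alpha-1}$. Then
$$T^{1-2\alpha}\ \le\ sZ^{1-\alpha}\ \lesssim\ T_0^{1-2\alpha}\Big(1+\big(\ell/(RT)\big)^\alpha\Big). \tag{11}$$
The left inequality uses $s\ge1/(qT)$ and $Z\le T^2/q$. The right one follows from (3) and (6) with $i=\alpha$.

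Consider first a piece with $RT<\ell$. We claim that $R\lesssim\ell/T_0$. This is clear if $T\ge T_0$. If $T<T_0$, it follows because (11) gives
$$R^\alpha\lesssim(T/T_0)^{\alpha-1}(\ell/T_0)^\alpha .$$
Now $\ell/T_0=\sqrt{M/\kappa}\le\sqrt\kappa$. These pieces therefore contribute $O(K\sqrt\kappa\log N)=O(\sqrt{N\kappa})$ points, and we discard them.

For a piece with $RT\ge\ell$, (11) and (8) give
$$T\gtrsim T_0,\qquad s\lesssim(Z/N)^{\alpha-1}\le\kappa^{1-\alpha}/q .$$
Hence $q\ell s\lesssim\ell\kappa^{1-\alpha}=(M/\kappa)^{\alpha-1/2}$, which proves (10).

If $k\ge M$, then $\kappa=M$ and the remaining pieces contribute $\sum2L/T\lesssim N/T_0=\sqrt{N\kappa}$. This proves Theorem 2 in that case.

**Summing the pieces when $k<M$.** Each cell now lies in one convexity interval. Take three points of $S$, with $x_1<x_2<x_3$, above an interval where $G$ is convex. The integer
$$(x_2-x_1)(y_3-y_2)-(x_3-x_2)(y_2-y_1)$$
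is at least $-2\delta N>-1$, so it is nonnegative. Thus the slopes of successive chords of $S$ are nondecreasing there. On a concave interval they are nonincreasing.

One branch of a parabola is strictly convex and the other is strictly concave. In each cell, therefore, only one branch can carry three points of $S$. It follows that the remaining pieces have disjoint $x$-ranges.

List a piece from left to right, with parameters $t_1,\dots,t_R$, and put $\tau=|t_R-t_1|$. Its successive chord slopes are $r\pm\beta/(t_i+t_{i+1})$, with a fixed sign. Let $I$ be the interval between the first and last of these slopes, and set
$$\eta=\int_I\frac{d\lambda}{|\lambda-r|}=\left|\log\frac{t_{R-1}+t_R}{t_1+t_2}\right|\ \ge\ \frac{\tau}{2\sqrt{2Z}}.$$
Since $L\ge2\sqrt Z\,\tau$, we have $\tau^2\lesssim L\eta$. Since $R\ge2E$, (5) gives
$$R\lesssim\tau/\sqrt q\lesssim\sqrt{L\eta/q}. \tag{12}$$

Fix $r$ and one convexity interval. By the monotonicity of chord slopes, the intervals $I$ of the corresponding pieces have disjoint interiors. By (6) and (10), there are constants $c,C>0$ such that they all lie in
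$$\{\lambda:\ c\le q\ell\,|\lambda-r|\le e^{C\Lambda}\}.$$
Their values of $\eta$ therefore sum to $O(\Lambda)$.

There are at most $k=\kappa$ convexity intervals, and every $r$ that occurs is flat. Lemma 6 gives $\sum\eta/q\lesssim\kappa\Lambda$, where the sum is over all remaining pieces. By (12) and the Cauchy–Schwarz inequality,
$$\sum R\ \lesssim\ \Big(\sum L\Big)^{1/2}\Big(\sum\eta/q\Big)^{1/2}\ \lesssim\ \sqrt{N\kappa\Lambda}.$$
This completes the proof of Theorem 2. ∎
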